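# HOW MANY LIMITS ARE NEEDED TO DISCERN A NORMAL COMPONENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an i.i.d. sample from a countable mixture of normal densities, with means in a given dense set and variances in a given well-ordered set $V$. Such mixtures are identifiable. We ask whether the sample reveals that a specified component is present, and with what weight. Suppose that the points of the closure of $V$ below the variance of the component have order type $\alpha$. We show that exactly $1+\alpha$ iterated limits of statistics are needed to recover its weight, and one more to decide its presence. Every nonzero countable ordinal occurs in this way. More generally, we find the number of limits for every bounded linear functional of the weights whose coefficients are of the first Baire class in the mean. In particular, the mixing distribution can be estimated consistently if and only if $V$ has at most two elements. With three or more, every estimate is inconsistent outside a meager set of weights.

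**Keywords and phrases.** Discernibility, normal mixtures, identifiability, consistency, mixing distribution, Baire classes.

**Mathematics Subject Classifications:** Primary 62G05. Secondary 62G10, 03E15.

## §1. Introduction

Let $\varphi_v$ be the normal density with mean zero and variance $v$. Fix a dense set $M\subseteq\mathbb R$ of means, for example $\mathbb Q$ or $\mathbb R$, and a nonempty set $V\subset(0,\infty)$ of variances. The points $\theta=(m,v)$ of $M\times V$ are called components. Let $\mathcal X$ be the class of densities

$$f_p(x)=\sum_{(m,v)}p(m,v)\,\varphi_v(x-m),$$

where $p$ is a discrete probability distribution on $M\times V$. We are given an i.i.d. sample $X_1,X_2,\ldots$ from an unknown member of $\mathcal X$.

Two disjoint classes of densities are **discernible** if some sequence of classification rules, applied to a sample from any member of either class, almost surely names the correct class from some point on (Dembo and Peres, 1994). Devroye and Lugosi (2002, Theorem 9 and Example 23) proved that, in an identifiable class of countable mixtures, the finite mixtures are not discernible from the infinite ones. Their result concerns components of arbitrarily small weight. It leaves open what appear to be easier questions. Can we tell whether one named component is present? Can we at least do so when its weight is known to be either zero or at least $0.99$?

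The first answer is no, and the second is no unless the component has the smallest variance. Some components are much harder to find than others, and we measure this by counting limits.

A real functional $\Psi$ has **order** $1$ on a class $\mathcal Y$ if there is an estimate with $\Psi_n(X_1,\ldots,X_n)\to\Psi(f)$ almost surely for all $f\in\mathcal Y$. For a countable ordinal $\xi>1$, it has order at most $\xi$ if it is the pointwise limit on $\mathcal Y$ of a sequence of functionals of orders less than $\xi$. Order at most $k$ thus means that, for some array of statistics,

$$\Psi(f)=\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}\Psi_{n_1,\ldots,n_k}(X_1,\ldots,X_{n_k})\quad\text{almost surely.}$$

The order of a pair $\mathcal F,\mathcal G$ of disjoint classes is the order of the indicator $I_{\mathcal F}$ on $\mathcal F\cup\mathcal G$. The discernible pairs are those of order $1$.

We compute these orders whenever $\mathcal X$ is identifiable. Take $V=\{1,2,3,\ldots\}$ and $M=\mathbb R$. Then the weight of $N(0,k)$ has order exactly $k$, and deciding its presence has order exactly $k+1$. Already for $V=\{1,2,3\}$, the mixtures that put weight at least $0.99$ on $N(0,3)$ are not discernible from those with no component of variance $3$. The reason is that an arbitrarily small amount of mass at variance $1$ can make a component of variance $3$ look like a mixture of components of variance $2$. Each additional variance allows this disguise to be nested once more.

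Much of the theory of normal mixtures concerns identifiability. It fails for unrestricted mixing distributions and holds for finite ones (Teicher, 1960, 1963). Conditions for infinite mixtures, and obstructions, are studied by Bruni and Koch (1985), Le, Bariletto, Rinaldo and Ho (2026), and Nguyen and Nguyen (2026). In the classical settings of Robbins (1964) and Yakowitz (1969), identifiability leads to a consistent estimate. Ritov (2024) gives normal mixtures for which maximum likelihood is inconsistent. Our negative results apply to all estimates in an identifiable class, and they concern consistency at each density, with no uniformity requirement.

The connection between consistency and the first Baire class goes back to LeCam and Schwartz (1960). For tests it is developed by Dembo and Peres (1994), Ermakov (2014), and Boeken, Skapinakis, Genin and Mooij (2026). These criteria describe what a single limit can do. Functionals of high order are easily manufactured, for instance by asking whether a normal mean lies in a complicated Borel set. It is also known that the inverse of an injective operator between suitably chosen Banach spaces can have arbitrarily high Borel class (Saint-Raymond, 1976; see the survey by Ostrovskii, 2001). Here the operator is prescribed, the weights must be nonnegative, and the functionals are the parameters of the model. To our knowledge, the whole Baire hierarchy has not previously been found among the parameters of a standard statistical model.

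Section 2 describes the identifiable classes. The results on discernibility are stated in Section 3, and those on estimation in Section 4. Section 5 translates orders into Borel classes. Sections 6 and 7 contain the tools for the upper and lower bounds, and Section 8 completes the proofs.

## §2. Identifiable classes of normal mixtures

We write $\|\cdot\|$ for the total variation norm, which is the $\ell_1$ norm for vectors of weights. Densities are identified with the measures they define, and $N(m,0)$ is the point mass $\delta_m$.

For $0<\kappa\le1$, a **$\kappa$-rounding** is a Borel map $T:\mathbb R\to M$ that satisfies $|T(y)-y|\le\kappa$ and takes finitely many values on each bounded set. If $T\nu$ is the image of a finite signed measure $\nu$, then

$$\|(\nu-T\nu)*\varphi_s\|\le\kappa\|\nu\|/\sqrt s, \tag{1}$$

because $\int|\varphi_s'|\le1/\sqrt s$.

Recall that $V$ is well-ordered if it contains no infinite strictly decreasing sequence. The next lemma is elementary, and we claim no novelty for it. It fixes the setting.

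**LEMMA 1.** *The map $p\mapsto f_p$ is one-to-one if and only if $V$ is well-ordered.*

PROOF. Let $V$ be well-ordered, and suppose that $f_p=f_q$ with $p\ne q$. Let $w$ be the least variance at which $p$ and $q$ differ. Cancel the components of smaller variance and divide the Fourier transforms by $e^{-wt^2/2}$. This gives

$$\sum_{(m,v):\,v\ge w}\big(p(m,v)-q(m,v)\big)N(m,v-w)=0.$$

The atoms of this measure show that $p(\cdot,w)=q(\cdot,w)$, a contradiction.

Conversely, let $v_0>v_1>\cdots$ lie in $V$. Fix $m\in M$ and put $\lambda_1=N(m,v_0-v_1)$. By (1), we may successively choose roundings $T_k$ such that

$$\lambda_{k+1}=(\lambda_k-T_k\lambda_k)*\varphi_{v_k-v_{k+1}}$$

has norm at most $2^{-k}$. Then $\varphi_{v_0}(\cdot-m)=\sum_{k\ge1}(T_k\lambda_k)*\varphi_{v_k}$, with absolutely summable coefficients. Moving the negative terms to the left and normalizing gives two different mixing distributions with the same density. $\square$

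**From now on, $V$ is well-ordered**, and we identify $p$ with $f_p$. The closure $W$ of $V$ is also well-ordered, and hence countable. List it in increasing order as

$$W=\{w_\alpha:\alpha<\tau\}.$$

The points $w_0$ and $w_{\alpha+1}$ are isolated in $W$, so they belong to $V$. At a limit ordinal, $w_\alpha=\sup_{\gamma<\alpha}w_\gamma$. A component of variance $w_\alpha$ is said to have **level** $\alpha$. The ordinal sum $1+\alpha$ equals $\alpha+1$ when $\alpha$ is finite, and $\alpha$ otherwise.

Two topologies on $\mathcal X$ will be used. Closed sets and Borel classes refer to the $L_1$ distance between densities. The words **meager** and **comeager** refer to the complete metric $\|p-q\|$ on the weights. Since $\|f_p-f_q\|\le\|p-q\|$, the second topology is finer than the first.

## §3. Discernibility of a component

**THEOREM 1.** *Let $V$ be well-ordered, let $\theta\in M\times V$ have level $\alpha$, and let $0<t<1$.*

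*A. The pair $\{p:p(\theta)>0\}$, $\{p:p(\theta)=0\}$ has order exactly $(1+\alpha)+1$. In particular, it is never discernible.*

*B. The pair $\{p:p(\theta)\ge t\}$, $\{p:p(\theta)=0\}$ has order exactly $1+\alpha$. In particular, it is discernible if and only if $\alpha=0$.*

*C. If $\alpha\ge2$, then $\{p:p(\theta)\ge t\}$ is not even discernible from the class of mixtures that use only the two smallest variances.*

The proof is in Section 8.

EXAMPLE 1: TRANSFINITE ORDERS. Let $M=\mathbb Q$ and $V=\{2-1/k:k\ge1\}\cup\{2\}$. The component $N(0,2)$ has level $\omega$. No finite number of limits suffices to decide whether its weight is zero or at least $0.99$. Since $[1,2]$ contains closed well-ordered sets of arbitrarily large countable order type, every nonzero countable ordinal occurs in part B, with rational means and variances in $[1,2]$. $\square$

EXAMPLE 2: FINITE MIXTURES. By contrast, the pair formed by the finite and the infinite mixtures has order $2$ for every $V$. It does not have order $1$, by Theorem 9 of Devroye and Lugosi (2002).

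For the upper bound, the mixtures of at most $k$ normal densities with parameters in $[-k,k]\times(W\cap[0,k])$ form a compact subset of $L_1$. By Lemma 1 applied to $\mathbb R\times W$, a member of $\mathcal X$ in this set has finitely many components. The finite mixtures therefore form an $F_\sigma$ subset of $\mathcal X$, and Lemma 2 below applies. Thus a single component can be far harder to detect than the presence of infinitely many. $\square$

## §4. Functionals of the weights

For a bounded function $h$ on $M\times V$, define

$$\Psi_h(p)=\sum_\theta h(\theta)p(\theta).$$

Call $h$ **regular** if it is bounded and each section $h(\cdot,v)$ is a pointwise limit of continuous functions on $M$. When $M$ is countable, every bounded $h$ is regular. The next theorem gives the order of $\Psi_h$ for all regular $h$.

**THEOREM 2.** *Let $V$ be well-ordered, let $h$ be regular, and let $\beta$ be a countable ordinal. If $\beta+1\ge\tau$, then $\Psi_h$ has order at most $1+\beta$ on $\mathcal X$. If $\beta+1<\tau$, the following are equivalent:*

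*A. $\Psi_h$ has order at most $1+\beta$ on $\mathcal X$.*

*B. $\Psi_h$ has order at most $1+\beta$ on some nonmeager subclass of $\mathcal X$.*

*C. There is a bounded Borel function $H$ on $\mathbb R$ such that, for every $(m,v)\in M\times V$ with $v\ge w_{\beta+1}$, the function $H$ is continuous $N(m,v-w_{\beta+1})$-almost everywhere and*

$$h(m,v)=\int H\,dN(m,v-w_{\beta+1}).$$

With $1+\beta$ limits, then, the coefficients at levels up to $\beta$ are unrestricted. At level $\beta+1$ they must be continuous in the mean. At all higher levels they are determined by the heat equation.

EXAMPLE 3: A SINGLE WEIGHT. Let $h$ be the indicator of a component $\theta$ of level $\alpha$. If $\beta\ge\alpha$, we may take $H=0$. If $\beta+1=\alpha$, continuity fails at the mean of $\theta$. If $\beta+1<\alpha$, condition C forces $H$ to vanish on $M$, and hence almost everywhere, which contradicts $h(\theta)=1$. Thus $p(\theta)$ has order exactly $1+\alpha$. $\square$

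EXAMPLE 4: FUNCTIONS OF THE VARIANCE. If $h(m,v)=g(v)$, the same reasoning shows that C holds exactly when $g$ is constant on $V\cap[w_{\beta+1},\infty)$. When $V$ is finite with $k\ge2$ elements, the average component variance $\sum v\,p(m,v)$ therefore has order $k-1$. $\square$

EXAMPLE 5: THE DISTRIBUTION OF THE MEANS. Let $h(m,v)=\cos(um)$ with $u\ne0$. Convolution with $\varphi_s$ multiplies this function by $e^{-su^2/2}$. Hence C holds only if there is no level above $\beta+1$. With $k\ge2$ variances the order is again $k-1$, although $h$ is smooth and does not involve the variance. $\square$

**THEOREM 3.** *Let $V$ be well-ordered, and equip the mixing distributions with the topology of weak convergence. If $V$ has at most two elements, then $p$ has an estimate that is strongly consistent on $\mathcal X$. Otherwise, for every estimate, the set of $p\in\mathcal X$ at which it is consistent in probability is meager for the metric $\|p-q\|$.*

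REMARK. When $M$ is countable, the theorem of Doob (1949) shows that, for any prior on $\mathcal X$, the Bayes estimates of the weights are consistent at almost every $p$. With three or more variances, the set on which they are consistent is nevertheless meager.

## §5. Orders and Borel classes

In a metric space, $\Sigma^0_1$ denotes the open sets, and $\Pi^0_\xi$ the complements of $\Sigma^0_\xi$ sets. For $\xi>1$, the $\Sigma^0_\xi$ sets are the countable unions of sets from $\bigcup_{\zeta<\xi}\Pi^0_\zeta$. A map into a separable metric space is **of class $\xi$** if the preimages of open sets are $\Sigma^0_{\xi+1}$.

A continuous function of finitely many maps of class $\xi$ is of class $\xi$. A pointwise limit of continuous maps is of class $1$. The Lebesgue–Hausdorff–Banach theorem states that, for countable $\xi>1$, a map is of class $\xi$ if and only if it is the pointwise limit of a sequence of maps of classes less than $\xi$ (Kechris, 1995, Theorem 24.3).

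The following lemma is a version of the criteria of LeCam and Schwartz (1960) and Dembo and Peres (1994), and its proof uses their ideas.

**LEMMA 2.** *Let $\mathcal Y\subseteq\mathcal X$. A real functional on $\mathcal Y$ with an estimate that is consistent in probability is of class $1$. Every map of class $1$ from $\mathcal Y$ into a separable metric space has a strongly consistent estimate. Consequently, a real functional has order at most $\xi$ on $\mathcal Y$ if and only if it is of class $\xi$ there.*

PROOF. If $\Psi_n\to\Psi$ in probability, the $L_1$-continuous functions $f\mapsto\mathbf E_f\arctan\Psi_n$ converge pointwise to $\arctan\Psi$. This proves the first claim.

For the second, note that all members of $\mathcal X$ are Lipschitz with constant $1/w_0$. Uniform convergence of their distribution functions thus implies pointwise convergence of the densities. By Scheffé's theorem, the Kolmogorov distance induces the $L_1$ topology on $\mathcal X$.

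Let $\Psi$ be of class $1$. For each $k$, cover $\mathcal Y$ by nonempty relatively closed sets $C_{k,1},C_{k,2},\ldots$ whose images have diameter at most $2^{-k}$. Choose $y_{k,j}\in\Psi(C_{k,j})$. Put $Y_{n,k}=y_{k,j}$, where $j$ is the first index for which $C_{k,j}$ is within Kolmogorov distance $n^{-1/4}$ of the empirical distribution. Take $j=1$ if there is no such index.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, this index almost surely settles on the first $j$ with $f\in C_{k,j}$. So $Y_{n,k}$ is eventually within $2^{-k}$ of $\Psi(f)$.

Our estimate is $Y_{n,K}$, where $K\le n$ is the largest integer such that $Y_{n,i}$ and $Y_{n,i+1}$ are within $2^{1-i}$ of each other for all $i<K$. For fixed $k$, eventually $K\ge k$, and then $Y_{n,K}$ is within $2^{2-k}$ of $Y_{n,k}$. This proves strong consistency.

The last claim follows by induction from the Lebesgue–Hausdorff–Banach theorem. $\square$

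## §6. Upper bounds via removal of atoms

For a nonnegative summable vector $a$ on $M\times V$ and $\alpha<\tau$, define the measures

$$\pi_\alpha(a)=\sum_m a(m,w_\alpha)\delta_m,\qquad \mu_\alpha(a)=\sum_{(m,v):\,v\ge w_\alpha}a(m,v)N(m,v-w_\alpha),$$

where $\pi_\alpha=0$ if $w_\alpha\notin V$. Then $f_p=\mu_0(p)*\varphi_{w_0}$, and

$$\mu_\alpha=\pi_\alpha+\mu_{\alpha+1}*\varphi_{w_{\alpha+1}-w_\alpha}. \tag{2}$$

The second term is absent when $\alpha+1=\tau$. Formula (2) splits $\mu_\alpha$ into its atomic and absolutely continuous parts.

Let $\mathcal M$ be the separable metrizable space of nonnegative measures on $\mathbb R$ of mass at most one, with weak convergence. Two facts will be used.

First, deconvolution is continuous: if $\nu_k*\varphi_s\to\nu*\varphi_s$ with $\nu_k,\nu\in\mathcal M$, then $\nu_k\to\nu$ by Lévy's continuity theorem. Second, if $\mathcal K\subset\mathcal M$ is compact, then the measures that dominate some member of $\mathcal K$ form a closed set.

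For general measures, taking the atomic part is an operation of the second Baire class (Dubins and Freedman, 1964). The special form of (2) allows us to spend just one limit at each level.

**LEMMA 3.** *For every $\alpha<\tau$, the following hold on $\mathcal X$.*

*A. The map $\mu_\alpha$ is of class $1+\alpha$. Moreover, for compact $\mathcal K\subset\mathcal M$, the set*

$$D_\alpha(\mathcal K)=\{p:\mu_\alpha(p)\ge\rho\text{ for some }\rho\in\mathcal K\}$$

*is $\Pi^0_{1+\alpha}$.*

*B. If $g$ is bounded and is a pointwise limit of continuous functions on $M$, then $\int g\,d\pi_\alpha$ is of class $1+\alpha$.*

*C. The map $\pi_\alpha$ is of class $1+\alpha$, and so is $\mu_{\alpha+1}$ if $\alpha+1<\tau$.*

PROOF. We prove the three statements together by induction on $\alpha$.

*Part A.* The map $\mu_0$ is continuous, which settles $\alpha=0$. If $\alpha=\gamma+1$, then $\mu_\alpha$ is of class $1+\gamma$ by part C for $\gamma$. The preimages of closed sets are therefore $\Pi^0_{1+\alpha}$.

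If $\alpha$ is a limit, take $\gamma_k\uparrow\alpha$ and put $s_k=w_\alpha-w_{\gamma_k}$, so that $s_k\to0$. The difference $\mu_{\gamma_k}(p)-\mu_\alpha(p)*\varphi_{s_k}$ is nonnegative. Its mass is the total weight at levels in $[\gamma_k,\alpha)$, which tends to zero. Hence $\mu_{\gamma_k}(p)\to\mu_\alpha(p)$, and $\mu_\alpha$ is of class $\alpha=1+\alpha$. Furthermore,

$$D_\alpha(\mathcal K)=\bigcap_kD_{\gamma_k}(\mathcal K*\varphi_{s_k}).$$

The inclusion from left to right follows from the nonnegativity just noted. For the other, suppose that $\mu_{\gamma_k}(p)\ge\rho_k*\varphi_{s_k}$ with $\rho_k\in\mathcal K$, and pass to a subsequence along which $\rho_k$ converges. Thus $D_\alpha(\mathcal K)$ is $\Pi^0_\alpha$.

*Part B.* We may assume that $0\le g\le1$. Write $S_g=\int g\,d\pi_\alpha$ and $\Sigma=\Sigma^0_{1+\alpha+1}$. For each rational $r$, the set $\{g>r\}$ is $F_\sigma$ in $M$. It therefore equals $M\cap\bigcup_jK_{r,j}$ for some compact sets $K_{r,j}\subset\mathbb R$.

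Let $t\ge0$. Since $\pi_\alpha$ is the atomic part of $\mu_\alpha$, the set $\{S_g>t\}$ is the union of the sets

$$D_\alpha\left(\left\{\sum_{i=1}^kc_i\delta_{m_i}:m_i\in K_{r_i,j_i}\right\}\right)$$

over all $k$, all indices $j_i$, and all rationals $r_i$ and $c_i>0$ with $\sum c_i\le1$ and $\sum c_ir_i>t$. By part A, $\{S_g>t\}\in\Sigma$. This is trivially true for $t<0$, and the same conclusion holds with $1-g$ in place of $g$.

Next let $R=\|\mu_\alpha\|-\|\pi_\alpha\|$. If $\alpha+1=\tau$, then $R=0$. Otherwise, (2) shows that for $t\ge0$ the set $\{R>t\}$ is the union, over integers $j\ge1$ and rationals $c\in(t,1]$, of

$$D_\alpha\left(\left\{\nu*\varphi_{w_{\alpha+1}-w_\alpha}:\nu\in\mathcal M,\ \|\nu\|=\nu([-j,j])=c\right\}\right).$$

Indeed, an absolutely continuous measure dominated by $\mu_\alpha$ has mass at most $R$. Conversely, if $R>c$, we may take for $\nu$ a multiple of the restriction of $\mu_{\alpha+1}$ to a large interval. Thus $\{R>t\}\in\Sigma$ for all $t$.

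Finally,

$$S_g=\|\mu_\alpha\|-R-S_{1-g},$$

and $\|\mu_\alpha\|$ is of class $1+\alpha$. Taking a union over rational bounds for the three terms shows that $\{S_g<t\}\in\Sigma$. Hence $S_g$ is of class $1+\alpha$.

*Part C.* Part B, applied to bounded continuous $g$, shows that $\pi_\alpha$ is of class $1+\alpha$. By (2) and the continuity of deconvolution, $\mu_{\alpha+1}$ is a continuous function of $(\mu_\alpha,\pi_\alpha)$. $\square$

## §7. Lower bounds via domination

A **partial mixture** is a finitely supported vector $a\ge0$ on $M\times V$ with $\|a\|<1$. If $\rho$ is a discrete measure on $M$ and $w_\alpha\in V$, let $[\rho]_\alpha$ be the vector that places the weights of $\rho$ at variance $w_\alpha$.

Our first lemma moves almost all of a given mass down to level $\gamma+1$. Approximation as in (1) would not be enough, because the error must later be made up with nonnegative weights. We need the new mixture to dominate the old one when both are viewed at level $\gamma$.

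**LEMMA 4.** *Let $\gamma+1<\tau$, put $\Delta=w_{\gamma+1}-w_\gamma$, and let $M_0\subseteq M$ be dense. Let $c$ be a partial mixture, and let $\nu$ be a measure with $0\le\nu\le\mu_{\gamma+1}(c)$. For every $\eta>0$ there is a $\kappa>0$ with the following property. For each $\kappa$-rounding $T$ with values in $M_0$, there is a finitely supported vector $e\ge0$, with means in $M_0$ and levels greater than $\gamma$, such that*

$$\mu_\gamma(e)\ge\nu*\varphi_\Delta\qquad\text{and}\qquad\big\|e-[T\nu]_{\gamma+1}\big\|\le\eta.$$

PROOF. For each $m\in M$, choose $m^-\in M_0\cap[m-2,m-1]$ and $m^+\in M_0\cap[m+1,m+2]$. The identity $\varphi_s(z-d)/\varphi_s(z)=e^{(dz-d^2/2)/s}$ gives, for all $x$ and all $s>0$,

$$e^{|x-m|/s}\varphi_s(x-m)\le e^{2/s}\big(\varphi_s(x-m^-)+\varphi_s(x-m^+)\big). \tag{3}$$

We first cover the tails of $\nu$. For each component $(m,v)$ of $c$ with $v>w_{\gamma+1}$, place weight $\eta c(m,v)/8$ at both $(m^-,v)$ and $(m^+,v)$. The resulting vector $e'$ has norm at most $\eta/4$.

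Let $\nu'$ be the restriction of $\nu$ to $\{|x|>L\}$. For large $L$, this set contains no atom of $\mu_{\gamma+1}(c)$, and (3) with $s=v-w_{\gamma+1}$ shows that

$$\nu'\le\mu_{\gamma+1}(e').$$

In particular, $\|\nu'\|\le\eta/4$. Put $\nu''=\nu-\nu'$.

For $m=T(y)$, the same identity gives $\varphi_\Delta(x-y)\le e^{\kappa|x-m|/\Delta}\varphi_\Delta(x-m)$. By convexity, $e^{\kappa u}\le1+\kappa e^u$ for $0<\kappa\le1$. Combining these bounds with (3), we get

$$\varphi_\Delta(x-y)\le\varphi_\Delta(x-m)+\kappa e^{2/\Delta}\big(\varphi_\Delta(x-m^-)+\varphi_\Delta(x-m^+)\big). \tag{4}$$

Integration with respect to $\nu''(dy)$ yields

$$\nu''*\varphi_\Delta\le(T\nu''+\sigma)*\varphi_\Delta,$$

where $\sigma\ge0$ is finitely supported in $M_0$ and $\|\sigma\|\le2\kappa e^{2/\Delta}$. Choose $\kappa$ so that this bound is at most $\eta/2$, and set $e=e'+[T\nu''+\sigma]_{\gamma+1}$. Then $\mu_\gamma(e)\ge\nu*\varphi_\Delta$, and the distance from $e$ to $[T\nu]_{\gamma+1}$ is at most $\|e'\|+\|\nu'\|+\|\sigma\|\le\eta$. $\square$

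For a finite set $Z$ of components and a partial mixture $a$ vanishing on $Z$, define

$$U_Z(a)=\{p\in\mathcal X:\ p=0\text{ on }Z,\ \ p(\theta)>a(\theta)\text{ whenever }a(\theta)>0\}.$$

This is a nonempty open subset of the complete metric space $\{p:p=0\text{ on }Z\}$, with metric $\|p-q\|$. Category in $U_Z(a)$ is understood relative to that space. We omit $Z$ when it is empty, and we use Baire's theorem in the following form.

(∗) *If a countable union of Borel sets is nonmeager in $U_Z(a)$, then one of them is comeager in $U_Z(a')$ for some partial mixture $a'\ge a$ vanishing on $Z$.*

Indeed, by the Baire property, one of the sets is comeager in a nonempty open subset $O$ of $U_Z(a)$. Take $p\in O$, and let $a'$ be the restriction of $(1-\eta)p$ to a large finite set, with $\eta$ small. Then $a'\ge a$. Every probability vector $q\ge a'$ satisfies $\|q-p\|\le2(1-\|a'\|)$, so $U_Z(a')\subseteq O$.

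For $\beta<\tau$, write $a\preceq_\beta b$ if

$$\pi_\alpha(a)\le\pi_\alpha(b)\ \text{ for all }\alpha<\beta,\qquad\text{and}\qquad\mu_\beta(a)\le\mu_\beta(b).$$

This relation is transitive, follows from $a\le b$, and implies $a\preceq_\gamma b$ for all $\gamma<\beta$. Above level $\beta$, the vectors $a$ and $b$ may have no component in common. The next lemma, which is the main step of the paper, shows that a $\Pi^0_{1+\beta}$ property still passes from one to the other.

Its induction follows the pattern of back-and-forth arguments in logic (see Ash and Knight, 2000). For the general method of studying Borel classes through category in a finer topology, see Solecki (2021).

**LEMMA 5.** *Let $\beta<\tau$, and let $Z,Z'$ be finite sets of components of levels at least $\beta$. Let $a$ and $b$ be partial mixtures vanishing on $Z$ and $Z'$, respectively, with $a\preceq_\beta b$. If a $\Pi^0_{1+\beta}$ subset $A$ of $\mathcal X$ is comeager in $U_Z(a)$, then it is comeager in $U_{Z'}(b)$.*

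*When $\beta=0$, such a set $A$ contains every $q\in\mathcal X$ with $\mu_0(q)\ge\mu_0(a)$.*

PROOF. Let $M_0$ be $M$ with the means occurring in $Z$ removed. We use induction on $\beta$.

If $\beta=0$, then $A$ is closed. It therefore contains the norm closure of $U_Z(a)$, which includes every $p\ge a$ vanishing on $Z$. Suppose that $\nu=\mu_0(q)-\mu_0(a)\ge0$. For a $\kappa$-rounding $T$ into $M_0$, the probability vector $p=a+[T\nu]_0$ belongs to $A$. By (1),

$$\|f_q-f_p\|=\|(\nu-T\nu)*\varphi_{w_0}\|\le\kappa/\sqrt{w_0}.$$

Letting $\kappa\to0$ shows that $q\in A$. This applies in particular to all $q\in U_{Z'}(b)$.

Now let $\beta>0$, and suppose that $A$ is not comeager in $U_{Z'}(b)$. Its complement is $\Sigma^0_{1+\beta}$. By (∗), there are an ordinal $\gamma<\beta$, a $\Pi^0_{1+\gamma}$ set $B$ disjoint from $A$, and a partial mixture $b'\ge b$ such that $B$ is comeager in $U_{Z'}(b')$.

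Since $\gamma+1\le\beta$, we have $a\preceq_{\gamma+1}b'$. Thus

$$\nu=\mu_{\gamma+1}(b')-\mu_{\gamma+1}(a)$$

is nonnegative. Apply Lemma 4 with $c=b'$ and $0<\eta<1-\|b'\|$ to obtain a vector $e$. Define $a'$ to equal $b'$ at levels at most $\gamma$, and $a+e$ at levels greater than $\gamma$. Then $a'\ge a$, the vector $a'$ vanishes on $Z$, and

$$\|a'\|\le\sum_{\alpha\le\gamma}\|\pi_\alpha(b')\|+\|\mu_{\gamma+1}(a)\|+\|\nu\|+\eta=\|b'\|+\eta<1.$$

With $\Delta=w_{\gamma+1}-w_\gamma$, formula (2) gives

$$\mu_\gamma(a')=\pi_\gamma(b')+\mu_{\gamma+1}(a)*\varphi_\Delta+\mu_\gamma(e)\ge\pi_\gamma(b')+\mu_{\gamma+1}(b')*\varphi_\Delta=\mu_\gamma(b').$$

Hence $b'\preceq_\gamma a'$. By the induction hypothesis, with $Z$ and $Z'$ interchanged, $B$ is comeager in $U_Z(a')$. So is $A$, because $U_Z(a')$ is an open subset of $U_Z(a)$. As $A$ and $B$ are disjoint, this contradicts Baire's theorem. $\square$

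## §8. Proofs of the theorems

We use Lemma 2 throughout to pass between orders and classes.

PROOF OF THEOREM 1. By Lemma 3B, $p(\theta)$ is of class $1+\alpha$. So is $\min(1,p(\theta)/t)$, which gives the upper bound in part B. The indicator of $\{p(\theta)>0\}$ is the limit of $\min(1,kp(\theta))$ as $k\to\infty$, which gives the upper bound in part A.

For the lower bounds, observe that if a pair has order at most $\xi$, then either class is covered by countably many $\Pi^0_\xi$ subsets of $\mathcal X$, each disjoint from the other class.

*Part A.* Suppose that the order is at most $1+\alpha$. By (∗), some $\Pi^0_{1+\alpha}$ set $A\subseteq\{p(\theta)=0\}$ is comeager in a set $U_{\{\theta\}}(a)$. Put $b=a+s\delta_\theta$, where $0<s<1-\|a\|$. Lemma 5, with $\beta=\alpha$, shows that $A$ is comeager in $U(b)$. This is impossible, since $p(\theta)>0$ throughout $U(b)$.

*Part B.* Suppose that the order is at most $1+\beta$ for some $\beta<\alpha$. Applying (∗) in $U(t\delta_\theta)$, we find a $\Pi^0_{1+\beta}$ set $A$ that is disjoint from $\{p(\theta)=0\}$ and comeager in some $U(a)$.

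Use Lemma 4 with $\gamma=\beta$, $c=a(\theta)\delta_\theta$, $\nu=\mu_{\beta+1}(c)$, and $\eta<1-\|a\|$, excluding the mean of $\theta$ from $M_0$. Then $b=a-c+e$ is a partial mixture vanishing at $\theta$. Since $\mu_\beta(e)\ge\mu_\beta(c)$, we have $a\preceq_\beta b$. By Lemma 5, $A$ meets $U_{\{\theta\}}(b)$, a contradiction.

*Part C.* If the two classes were discernible, some closed set $A$ containing no mixture supported on levels $0$ and $1$ would be comeager in some $U(a)$. Put $\Delta=w_1-w_0$, and integrate (4) over the whole line with respect to $\mu_1(a)$. This gives a discrete measure $\rho$ on $M$ with

$$\rho*\varphi_\Delta\ge\mu_1(a)*\varphi_\Delta,\qquad\|\rho\|\le\|\mu_1(a)\|+2\kappa e^{2/\Delta}.$$

For small $\kappa$, there is thus a probability vector $q$ supported on levels $0$ and $1$ with $\pi_0(q)\ge\pi_0(a)$ and $\pi_1(q)\ge\rho$. Then $\mu_0(q)\ge\mu_0(a)$. The last assertion of Lemma 5 gives $q\in A$, a contradiction. $\square$

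PROOF OF THEOREM 2. We first note that

$$S=\sum_{\alpha\le\beta,\ \alpha<\tau}\int h(\cdot,w_\alpha)\,d\pi_\alpha$$

is of class $1+\beta$, where terms with $w_\alpha\notin V$ are zero. To see this, write $\beta=\lambda+k$, with $k$ finite and $\lambda$ either zero or a limit ordinal. The finitely many terms with $\alpha\ge\lambda$ are of class $1+\beta$ by Lemma 3B. If $\lambda>0$, the remaining sum is a pointwise limit of finite sums of classes less than $\lambda$, so it is of class $\lambda$.

If $\beta+1\ge\tau$, then $\Psi_h=S$ and we are done. Assume from now on that $\beta+1<\tau$.

*C implies A.* Under C,

$$\Psi_h=S+\int H\,d\mu_{\beta+1}.$$

No measure $\mu_{\beta+1}(p)$ charges the discontinuities of $H$. Integration of $H$ is therefore weakly continuous on the range of $\mu_{\beta+1}$. The claim follows from Lemma 3C.

*A implies B.* This is Baire's theorem.

*B implies C.* We may assume that $|h|\le1$. Write $\Psi=\Psi_h$, extended linearly to all summable vectors. Let $\Psi$ be of class $1+\beta$ on a nonmeager class $\mathcal Y$. For each open interval $J$ with rational endpoints, choose a $\Sigma^0_{1+\beta+1}$ set $E_J\subseteq\mathcal X$ that agrees with $\Psi^{-1}(J)$ on $\mathcal Y$. The set

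$$\mathcal Y'=\{p:\text{ for all }J,\ p\in E_J\text{ if and only if }\Psi(p)\in J\}$$

contains $\mathcal Y$ and is Borel for the norm topology. By the argument for (∗), it is comeager in some $U(a_*)$. Put $s=1-\|a_*\|$.

Fix a component $\theta=(m,v)$ with $v\ge w_{\beta+1}$. Let

$$\nu_\theta=N(m,v-w_{\beta+1}),\qquad g=h(\cdot,w_{\beta+1}).$$

We claim that

$$\lim_{\kappa\downarrow0}\ \sup_T\left|\int g(T(y))\,\nu_\theta(dy)-h(\theta)\right|=0, \tag{5}$$

where the supremum is over all $\kappa$-roundings.

Let $0<\epsilon<1$ and $c=s(1-\epsilon)\delta_\theta$. On $U(a_*+c)$, the value of $\Psi$ is within $s\epsilon$ of $z=\Psi(a_*+c)$. Choose $J$ such that

$$[z-s\epsilon,z+s\epsilon]\subset J\subset[z-2s\epsilon,z+2s\epsilon].$$

Then $E_J$ is comeager in $U(a_*+c)$. By (∗), some $\Pi^0_{1+\beta}$ set $A\subseteq E_J$ is comeager in $U(a)$ for a partial mixture $a\ge a_*+c$.

Apply Lemma 4 with $\gamma=\beta$, $M_0=M$, $\nu=s(1-\epsilon)\nu_\theta$, and $\eta<\min(s\epsilon,1-\|a\|)$. For every sufficiently fine rounding $T$, it gives a vector $e$ such that $b=a-c+e$ is a partial mixture and $a\preceq_\beta b$. By Lemma 5, $A$ is comeager in $U(b)$.

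Since $b\ge a_*+e$, the set $\mathcal Y'$ is also comeager in $U(b)$. Choose $q\in A\cap\mathcal Y'\cap U(b)$. Then $\Psi(q)\in J$, so

$$|\Psi(q)-\Psi(a_*)-s(1-\epsilon)h(\theta)|\le2s\epsilon.$$

The vector $q-a_*-e$ is nonnegative and has mass at most $s\epsilon+\eta\le2s\epsilon$. Hence

$$|\Psi(q)-\Psi(a_*)-\Psi(e)|\le2s\epsilon.$$

Finally, the norm bound in Lemma 4 gives

$$\left|\Psi(e)-s(1-\epsilon)\int g\circ T\,d\nu_\theta\right|\le s\epsilon.$$

Together these inequalities bound the absolute value in (5) by $5\epsilon/(1-\epsilon)$. As $\epsilon$ is arbitrary, the claim is proved.

It remains to construct $H$. For $y\in\mathbb R$, let

$$H^+(y)=\lim_{r\downarrow0}\sup\{g(m'):m'\in M,\ |m'-y|<r\},$$

and define $H^-$ in the same way with the infimum. Then $H^-\le H^+$, the function $H^+$ is upper semicontinuous, and $H^-$ is lower semicontinuous.

Let $T_k$ map each interval $[j/k,(j+1)/k)$ to a point of $M\cap((j-1)/k,(j+2)/k)$ at which $g$ is within $1/k$ of its supremum on that set. For $k\ge2$ this is a $(2/k)$-rounding, and $g\circ T_k\to H^+$ everywhere. By (5) and bounded convergence, and by the same argument for the infimum,

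$$\int H^+\,d\nu_\theta=h(\theta)=\int H^-\,d\nu_\theta.$$

Thus $H^+=H^-$ almost everywhere for $\nu_\theta$, and $H^+$ is continuous wherever this equality holds. Since $H^+$ does not depend on $\theta$, condition C holds with $H=H^+$. $\square$

PROOF OF THEOREM 3. If $V$ has one element, then $p$ is given by the continuous map $\mu_0$. If it has two, then $p$ is a continuous function of $\pi_0$ and $\pi_1=\mu_1$, both of which are of class $1$ by Lemma 3C. In either case, Lemma 2 provides a strongly consistent estimate.

If $V$ has at least three elements, take the bounded continuous function $h(m,v)=\min(v,w_2)$. By Example 4, it violates condition C of Theorem 2 for $\beta=0$. Let $\mathcal Y$ be the set on which a given estimate $p_n$ is consistent in probability. Then $\int h\,dp_n$ is a consistent estimate of $\Psi_h$ on $\mathcal Y$. By Lemma 2, $\Psi_h$ has order $1$ there, and by Theorem 2, $\mathcal Y$ is meager. $\square$

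## §9. References

C. J. Ash and J. F. Knight, *Computable Structures and the Hyperarithmetical Hierarchy*, North-Holland, Amsterdam, 2000.

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

C. Bruni and G. Koch, "Identifiability of continuous mixtures of unknown Gaussian distributions," *Annals of Probability*, vol. 13, pp. 1341–1357, 1985.

A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye and G. Lugosi, "Almost sure classification of densities," *Journal of Nonparametric Statistics*, vol. 14, pp. 675–698, 2002.

J. L. Doob, "Application of the theory of martingales," in: *Le Calcul des Probabilités et ses Applications*, pp. 23–27, CNRS, Paris, 1949.

L. Dubins and D. Freedman, "Measurable sets of measures," *Pacific Journal of Mathematics*, vol. 14, pp. 1211–1222, 1964.

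M. Ermakov, "On consistent hypothesis testing," arXiv:1403.6296, 2014.

A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

D. Le, N. Bariletto, A. Rinaldo, and N. Ho, "Partial differential equation barriers to identifiability in infinite mixture models," arXiv:2608.08597, 2026.

L. LeCam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

N. N. Nguyen and X. Nguyen, "Identifiability of infinite location-scale Gaussian mixtures," arXiv:2611.29836, 2026.

M. I. Ostrovskii, "Weak* sequential closures in Banach space theory and their applications," in: *General Topology in Banach Spaces*, pp. 21–34, Nova Science, New York, 2001.

Y. Ritov, "A mixture of a normal distribution with random mean and variance: Examples of inconsistency of maximum likelihood estimates," arXiv:2408.09195, 2024.

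H. Robbins, "The empirical Bayes approach to statistical decision problems," *Annals of Mathematical Statistics*, vol. 35, pp. 1–20, 1964.

J. Saint-Raymond, "Espaces à modèle séparable," *Annales de l'Institut Fourier*, vol. 26, pp. 211–256, 1976.

S. Solecki, "Transfinite sequences of topologies, descriptive complexity, and approximating equivalence relations," *Israel Journal of Mathematics*, vol. 242, pp. 933–953, 2021.

H. Teicher, "On the mixture of distributions," *Annals of Mathematical Statistics*, vol. 31, pp. 55–73, 1960.

H. Teicher, "Identifiability of finite mixtures," *Annals of Mathematical Statistics*, vol. 34, pp. 1265–1269, 1963.

S. Yakowitz, "A consistent estimator for the identification of finite mixtures," *Annals of Mathematical Statistics*, vol. 40, pp. 1728–1735, 1969.
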